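# Nearly Cubic Lower Bounds for Eliminating Dynamic Preferences under Well-Founded Semantics with Three-Valued Inputs

Claude

*Autonomous unpublished manuscript*

**Abstract**

This paper determines the exponent by which a finite propositional program can grow when its preferences, read according to Brewka's prioritized well-founded semantics, are compiled into an ordinary program under well-founded semantics. The compiled program may use any number of new atoms, but it must give the same conclusions whether its input atoms are true, false or undefined. Let $n$ be the size of the program without its built-in ordering axioms. Size $O(n^3)$ always suffices, and for every $\varepsilon>0$ size $\Omega(n^{3-\varepsilon})$ is sometimes necessary. For static preferences the optimal exponent is $2$. If all instances of the ordering axioms are counted as part of the program, it is $4/3$. These lower bounds need no complexity assumption. They persist in every strengthening of the semantics that remains correct for priority preserving answer sets.

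## 1. Introduction: What Preferences Save

A common way to implement preferences among rules is to compile them away and hand the result to an ordinary logic programming system. The size of the best possible compilation also says something about the language. If it is linear, preferences are a convenient notation. If it is much larger, they allow knowledge to be stated more briefly than it otherwise could be.

We study this question for the prioritized well-founded semantics of Brewka (1996). Two features of that semantics matter here. First, a rule may disregard a less preferred opponent if its own application *would* defeat that opponent. The semantics thus follows up the consequences of each rule separately, before accepting the rule. Second, preferences are literals. They can be derived, they are closed under transitivity, and they can occur as preconditions. All of this also happens inside the hypothetical derivations.

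We show that each feature accounts for a factor of essentially $n$, and that the two factors multiply. In the following table, $n$ is the size of the rules written by the user, and $m$ is the size including all instances of the built-in transitivity and anti-symmetry schemata.

| Programs | Always sufficient | Sometimes necessary |
|---|---|---|
| arbitrary | $O(n^3)$ | $\Omega(n^{3-\varepsilon})$ for every $\varepsilon>0$ |
| static, or without preference literals in bodies | $O(n^2)$ | $\Omega(n^2/\log^9 n)$ |
| arbitrary or static, measured by $m$ | $O(m^{4/3})$ | $\Omega(m^{4/3}/\log^9 m)$ |

Three remarks explain the scope of the lower bounds.

1. The compiled program must be able to replace the original inside a larger knowledge base. That knowledge base alone defines certain input atoms, and it may leave them undefined because of unresolved conflicts. We prove no size bound for the case where inputs are supplied only as facts.
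2. Nothing is assumed about the compiler. It need not be efficient or work rule by rule. Its output may use new atoms, positive recursion and recursion through negation.
3. The bounds are unconditional. They rest on a proof that an ordinary program needs size $v^k/\log^{O(1)}v$ to detect $k$-cliques on $v$ vertices, for fixed $k\ge 3$, when missing edges are undefined.

Section 2 reviews the semantics and defines simulation. Section 3 gives the upper bounds. Section 4 constructs small prioritized programs that detect cliques. Section 5, the central section, shows that ordinary programs for this task must be large and derives the lower bounds. Section 6 considers running time, and Section 7 considers stronger semantics. Section 8 discusses earlier work.

## 2. Prioritized Programs and Their Simulation

All programs are finite and propositional. A rule has the form
$$c\leftarrow a_1,\dots,a_p,\ \mathit{not}\ b_1,\dots,\mathit{not}\ b_q,$$
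where $c,a_i,b_j$ are literals. It is *strict* if $q=0$. A set of literals $X$ *defeats* the rule if $X$ contains some $b_j$. For a set of rules $R$, we write $R_X$ for the rules of $R$ that $X$ does not defeat, and $R+r$ for $R\cup\{r\}$. The *size* of $R$ is its number of literal occurrences.

$Cl(R)$ is the least set of literals closed under $R$ when weakly negated preconditions are ignored. $Cn(R)$ equals $Cl(R)$ if that set is consistent, and is the set $Lit$ of all literals otherwise.

An *ordinary* program $Q$ is just a set of rules. Its set of conclusions $WFS^\star(Q)$ is the least fixpoint of $X\mapsto Cn(Q_{Cl(Q_X)})$. In the absence of classical negation, these are the true atoms of the usual well-founded model.

A *prioritized* program $P=(R,\mathit{name})$ has a finite set $N$ of names and a partial injective function $\mathit{name}$ from rules to names. We have $R=E\cup T$. Here $E$ is the set of *explicit* rules, and $T$ consists of the unnamed rules
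$$x\prec z\leftarrow x\prec y,\ y\prec z\qquad\text{and}\qquad \neg(y\prec x)\leftarrow x\prec y\qquad(x,y,z\in N).$$
The atom $x\prec y$ says that $x$ is preferred to $y$. We assume that every name labels a rule of $E$ or occurs in one.

**Definition 1** (Brewka, 1996) *For a set of literals $X$, a set of rules $Y$ and a rule $r$, let*
$$Dom_{X,Y}(r)=\{s\in R\mid \mathit{name}(r)\prec \mathit{name}(s)\in X\text{ and }Cl(Y+r)\text{ defeats }s\}.$$
*Unnamed rules neither dominate nor are dominated. Put $R_0=\emptyset$ and*
$$R_i=\{r\in R\mid Cl(R_X\setminus Dom_{X,R_{i-1}}(r))\text{ does not defeat }r\},$$
*and let $SAFE_X=\bigcup_i R_i$. Then $WFS^{pr}(P)$ is the least fixpoint of $X\mapsto Cn(SAFE_X)$.*

The *explicit size* $n$ of $P$ is the size of $E$, and its *full size* $m$ is the size of $R$. Thus $|N|\le 3n$ and $|N|^3\le m$. We call $P$ *test-free* if no body in $E$ contains a preference literal, with or without $\mathit{not}$. We call $P$ *static* if $\prec$ occurs in $E$ only in facts $x\prec y$. Static programs are test-free.

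We can now say what a compilation must achieve.

**Definition 2** *Fix a set of non-preference atoms, called inputs. Let $P$ be a prioritized program and $Q$ an ordinary program, neither of which has an input or its classical negation in a head. A context is a set $J$ of unnamed rules without preference literals that shares only input atoms with $P$ and $Q$. The program $Q$ simulates $P$ if*
$$l\in WFS^{pr}(P\cup J)\iff l\in WFS^\star(Q\cup J)$$
*for every context $J$ and every literal $l$ occurring in $E$.*

In $Q$, the symbol $\prec$ has no special meaning. Simulation by another prioritized program is defined in the same way, with $WFS^{pr}$ on both sides.

Two reformulations will simplify the proofs. First, let $W(Q)$ and $W^{pr}(P)$ be the least fixpoints obtained when $Cn$ is replaced by $Cl$. The two versions of each iteration agree until an inconsistent set appears, and then the $Cn$ version jumps to $Lit$. Hence $WFS^\star(Q)$ is $W(Q)$ if that set is consistent, and $Lit$ otherwise. The same holds for $WFS^{pr}$ and $W^{pr}$.

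Second, the inner induction of Definition 1 can be avoided. Put
$$\begin{aligned}
B(X)&=R_{Cl(R_X)},\\
D_r(X)&=Dom_{X,B(X)}(r),\\
S(X)&=\{r\in R\mid Cl(R_X\setminus D_r(X))\text{ does not defeat }r\},\\
\Phi(X)&=Cl(S(X)).
\end{aligned}$$
The rules in $B(X)$ are those that are safe without any use of preferences. All four maps are monotone in $X$. We have $B(X)\subseteq S(X)$, and these two sets contain the same unnamed rules.

**Proposition 1** *(a) If $X\cup\Phi(X)\subseteq X'$, then $S(X)\subseteq B(X')$. (b) $W^{pr}(P)$ is the least fixpoint of $\Phi$.*

**Proof:** (a) Let $r\in S(X)$. Then $Cl(B(X)+r)\subseteq\Phi(X)\subseteq X'$, so $X'$ defeats every rule in $D_r(X)$. Hence $R_{X'}\subseteq R_X\setminus D_r(X)$, and $Cl(R_{X'})$ does not defeat $r$.

(b) For every $X$ we have $B(X)\subseteq R_1$ and therefore $S(X)\subseteq R_2$. So the least fixpoint of $\Phi$ is contained in $W^{pr}(P)$.

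Conversely, let $X=\Phi(X)$. By (a), $S(X)=B(X)$. If $R_{i-1}\subseteq B(X)$, then $R_i\subseteq S(X)=B(X)$. By induction $SAFE_X\subseteq S(X)$. Thus $Cl(SAFE_X)\subseteq X$, which gives $W^{pr}(P)\subseteq X$. $\square$

## 3. Removing Preferences

The operator $\Phi$ computes two closures for each named rule. Our translation makes a copy of the program for each of these closures. Copying all of $T$ would give size $n^4$, so we first thin it out.

Let $T'$ contain all anti-symmetry instances, together with those transitivity instances whose second precondition $y\prec z$ is the head of a rule in $E$. Its size is $O(n^2)$.

For every context $J$ and every $F\subseteq E\cup J$ we have $Cl(F\cup T')=Cl(F\cup T)$. To see this, call a preference atom of $C=Cl(F\cup T')$ a *link* if it is a head in $E$. By induction on derivations, whenever $y\prec z\in C$ there is a nonempty path of links from $y$ to $z$. If also $x\prec y\in C$, the rules of $T'$ append these links one at a time and yield $x\prec z$. So $C$ is closed under $T$.

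Every rule set whose closure occurs in the definition of $\Phi$ contains all strict rules. We may therefore replace $R$ by $R'=E\cup T'$ without changing $\Phi$.

The translation uses three kinds of new atoms:

- $h_r(l)$ says that $l$ would follow if $r$ were applied;
- $d(r,s)$ says that $r$ dominates $s$;
- $u_r(l)$ says that $l$ is still potentially derivable without the rules dominated by $r$.

The index $0$ stands for a rule that dominates nothing. Put $[s]=s$ if $s$ is named, and $[s]=0$ otherwise.

**Definition 3** *For every rule $s=(c\leftarrow a_1,\dots,a_p,\mathit{not}\ b_1,\dots,\mathit{not}\ b_q)$ of $R'$, the program $Tr(P)$ contains*

1. $c\leftarrow a_1,\dots,a_p,\ \mathit{not}\ u_{[s]}(b_1),\dots,\mathit{not}\ u_{[s]}(b_q)$;
2. $u_r(c)\leftarrow u_r(a_1),\dots,u_r(a_p),\ \mathit{not}\ b_1,\dots,\mathit{not}\ b_q,\ \mathit{not}\ d(r,s)$, *for $r=0$ and for every named $r$;*
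3. $h_r(c)\leftarrow h_r(a_1),\dots,h_r(a_p),\ \mathit{not}\ u_0(b_1),\dots,\mathit{not}\ u_0(b_q)$, *for every named $r$, with the weakly negated part omitted when $r=s$;*
4. $d(r,s)\leftarrow \mathit{name}(r)\prec \mathit{name}(s),\ h_r(b_j)$, *for every named $r$ and every $j$, provided $s$ is named.*

*It also contains $u_r(l)\leftarrow l$ and $h_r(l)\leftarrow l$ for the same indices $r$ and every literal $l$ of $E$ whose atom is an input.*

**Proposition 2** *Every prioritized program of explicit size $n$ and full size $m$ is simulated by an ordinary program of size $O(\min\{n^3,m^{4/3}\})$. For test-free programs, size $O(n^2)$ suffices.*

**Proof:** Fix a context $J$. Put $Q=Tr(P)\cup J$, and let $B,D_r,S,\Phi$ refer to $R'\cup J$. For a set $Z$ of literals, let $X$ be $Z$ without the new atoms. Put $Z'=Cl(Q_Z)$ and $Z''=Cl(Q_{Z'})$, so that $W(Q)$ is the least fixpoint of $Z\mapsto Z''$.

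The literals of $J$ are derived by $J$ alone. For literals $l$ occurring in $R'$, the rules of Definition 3 therefore give the following.

- $u_r(l)\in Z'$ iff $l\in Cl\big((R'\cup J)_X\setminus\{s\mid d(r,s)\in Z\}\big)$.
- The old literals of $Z''$ form the closure of $J\cap B(X)$ together with those $s\in R'$ for which no $u_{[s]}(b_j)$ is in $Z'$.
- If $Z$ contains no atom $d(0,s)$, then $h_r(l)\in Z''$ iff $l\in Cl(B(X)+r)$. In that case $d(r,s)\in Z''$ iff $\mathit{name}(r)\prec\mathit{name}(s)\in Z''$ and $Cl(B(X)+r)$ defeats $s$.

No atom $d(0,s)$ is ever derived. So if $Z=Z''$, then $d(r,s)\in Z$ iff $s\in D_r(X)$, and consequently $X=\Phi(X)$. By Proposition 1, $W(Q)$ contains $X^*=W^{pr}(P\cup J)$.

For the other inclusion, suppose that $X\subseteq X^*$ and that $d(r,s)\in Z$ only if $s\in D_r(X^*)$. By the first two items, the old literals of $Z''$ lie in $Cl(S(X^*))=X^*$. By the third item, $d(r,s)\in Z''$ only if $s\in D_r(X^*)$. Both properties thus hold throughout the iteration from $\emptyset$.

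Hence the old literals of $W(Q)$ are exactly $X^*$. New atoms are never classically negated, so $W(Q)$ is consistent iff $X^*$ is. This proves that $Tr(P)$ simulates $P$.

The size of $Tr(P)$ is $O(|N|+1)$ times the size of $R'$. This is both $O(n\cdot n^2)$ and $O(m^{1/3}\cdot m)$. If $P$ is test-free, we omit the rules of kinds 2 and 3 for $s\in T'$, since their heads occur in no other bodies. What remains has size $O(n^2)$. $\square$

One might hope that a better translation could share most of the work between the copies. The next two sections show that this is impossible in general.

## 4. A Clique Example

Consider the following rules, where $j$ ranges over a finite nonempty set of *candidates*:
$$\begin{aligned}
\mathit{try}_j&:\ c_j\leftarrow \mathit{not}\ \mathit{stop}\\
\mathit{veto}&:\ \mathit{stop}\leftarrow \mathit{not}\ \mathit{goal}\\
&\phantom{:}\ \ \mathit{try}_j\prec\mathit{veto}
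\end{aligned}$$
If we add $\mathit{goal}\leftarrow c_1$, then $\mathit{try}_1$ dominates $\mathit{veto}$ and $\mathit{goal}$ is concluded. If we add $\mathit{goal}\leftarrow c_1,c_2$ instead, it is not concluded, because each candidate is tried alone. Rules leading from the $c_j$ to $\mathit{goal}$ thus act as a subroutine that is written once and run separately for each candidate.

Our subroutines will inspect graphs on the vertices $1,\dots,v$. There is an input atom $e_{xy}=e_{yx}$ for each pair $x\ne y$. For a graph $G$, the context $J_G$ contains the fact $e$ for every edge $e$. For every non-edge $e$ it contains the unresolved conflict
$$e\leftarrow\mathit{not}\ e',\qquad e'\leftarrow\mathit{not}\ e,$$
where $e'$ is a new atom.

**Definition 4** *A subroutine is a set $H$ of rules without either negation such that*

- *no input and no $c_j$ is a head in $H$;*
- *$\mathit{stop}$, $\mathit{veto}$ and the $\mathit{try}_j$ do not occur in $H$;*
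- *the preference atoms in heads of $H$ form an acyclic graph on names.*

*The explicit rules of $P(H)$ are $H$ and the rules displayed at the start of this section. Given $G$, let $H_G$ be the set of all strict rules of $P(H)\cup J_G$, including $T$. Candidate $j$ succeeds on $G$ if $\mathit{goal}\in Cl(H_G+\mathit{try}_j)$.*

**Proposition 3** *For every subroutine $H$ and every graph $G$, $\mathit{goal}\in WFS^{pr}(P(H)\cup J_G)$ iff some candidate succeeds on $G$.*

**Proof:** Suppose $j$ succeeds, and let $X=W^{pr}(P(H)\cup J_G)$. We have $H_G\subseteq B(X)$ and $\mathit{try}_j\prec\mathit{veto}\in X$, so $\mathit{veto}\in D_{\mathit{try}_j}(X)$. No other rule derives $\mathit{stop}$. Hence $\mathit{try}_j\in S(X)$ and $\mathit{goal}\in\Phi(X)=X$.

Suppose no candidate succeeds, and put $X=Cl(H_G)\cup\{\mathit{stop}\}$. This set does not contain $\mathit{goal}$. It is consistent because the derivable preferences are acyclic.

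The set $R_X$ contains $\mathit{veto}$ and all rules of $J_G$. Its closure therefore defeats every $\mathit{try}_j$ and every non-strict rule of $J_G$. Thus $B(X)\subseteq H_G+\mathit{veto}$.

It follows that $\mathit{goal}\notin Cl(B(X)+\mathit{try}_j)$ for every $j$. So $\mathit{try}_j$ does not dominate $\mathit{veto}$ and is not in $S(X)$. The rules of $J_G$ are unnamed, so $S(X)\subseteq H_G+\mathit{veto}$. Hence $\Phi(X)\subseteq X$, and $X$ contains all conclusions. $\square$

Fix $w\ge1$, and take as candidates the tuples $\bar x=(x_1,\dots,x_w)$ of distinct vertices. In what follows, all tuples have distinct entries, and $\mathit{clique}(\bar x)$ abbreviates the list of atoms $e_{x_ix_j}$ with $i<j$. Let $Sel_w$ consist of the instances of
$$\begin{aligned}
\mathit{pick}_i(x_i)&\leftarrow c_{\bar x},\ \mathit{clique}(\bar x)&&(1\le i\le w)\\
\mathit{adj}_i(y)&\leftarrow \mathit{pick}_i(x),\ e_{xy}&&(1\le i\le w,\ x\neq y)\\
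\mathit{near}(y)&\leftarrow \mathit{adj}_1(y),\dots,\mathit{adj}_w(y).
\end{aligned}$$
Its size is $O(v^w+v^2)$. When $\bar x$ is tried, $\mathit{near}(y)$ follows iff $\bar x$ and $y$ together form a $(w+1)$-clique.

**The program $P_1$.** The subroutine is $Sel_1$ together with
$$\mathit{goal}\leftarrow \mathit{near}(y_1),\mathit{near}(y_2),\mathit{near}(y_3),\ \mathit{clique}(y_1,y_2,y_3).$$
Some candidate succeeds iff $G$ has a $4$-clique. The program is static and has $v+1$ names. Its full size is $\Theta(v^3)$.

**The program $P_2$.** The subroutine is $Sel_2$ together with
$$\mathit{goal}\leftarrow \mathit{near}(y_1),\mathit{near}(y_2),\ e_{y_1y_2}.$$
Again some candidate succeeds iff $G$ has a $4$-clique. The program is static, and its explicit size is $\Theta(v^2)$.

**The programs $P_{3,w}$.** Here the subroutine derives preferences and then tests their transitive closure. It uses the sliding window reduction from cliques to cycles of Lincoln, Vassilevska Williams and Williams (2018).

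Let $w\ge2$ and $\ell=2w-1$. Introduce a name $\langle i,\bar y\rangle$ for every $0\le i\le\ell$ and every $(w-1)$-tuple $\bar y$. (If every name is to label a rule, attach each of these names to a new fact.) The subroutine is $Sel_w$ together with
$$\begin{aligned}
\langle i,y_1,\dots,y_{w-1}\rangle\prec\langle i+1,y_2,\dots,y_w\rangle&\leftarrow \mathit{near}(y_1),\dots,\mathit{near}(y_w),\ \mathit{clique}(y_1,\dots,y_w)\\
\mathit{goal}&\leftarrow\langle0,\bar y\rangle\prec\langle\ell,\bar y\rangle,
\end{aligned}$$
where $0\le i<\ell$. The preferences are acyclic because $i$ increases along them. The explicit size is $\Theta(v^w)$.

**Proposition 4** *$\mathit{goal}\in WFS^{pr}(P_{3,w}\cup J_G)$ iff $G$ has a clique of size $3w-1$.*

**Proof:** Candidate $\bar x$ succeeds iff the preferences derived when it is tried contain a path from $\langle 0,\bar y\rangle$ to $\langle\ell,\bar y\rangle$ for some $\bar y$.

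Such a path spells out a sequence $z_0,\dots,z_{\ell+w-2}$ with $z_{\ell+i}=z_i$ for $0\le i\le w-2$. In other words, it is a cyclic sequence of length $\ell$ in which any $w$ consecutive vertices are distinct, pairwise adjacent, and satisfy $\mathit{near}$.

Since $\ell=2w-1$, any two positions lie among $w$ cyclically consecutive ones. So $z_0,\dots,z_{\ell-1}$ form a clique, and together with $\bar x$ they form a clique of size $3w-1$. Conversely, any clique of that size can be split into a candidate and such a sequence. Now apply Proposition 3. $\square$

## 5. Lower Bounds for Ordinary Programs

We say that an ordinary program $Q$, with no input or negated input in a head, *detects $k$-cliques* if for every graph $G$ on $v$ vertices
$$\mathit{goal}\in WFS^\star(Q\cup J_G)\iff G\text{ has a }k\text{-clique}.$$
Throughout this section $k\ge3$ is fixed and $v$ is large.

Turning an undefined input into a true one can only add well-founded conclusions. Despite its negations, $Q$ therefore resembles a monotone circuit, and monotone circuits for $k$-cliques need size nearly $v^k$ (Razborov, 1985; Alon & Boppana, 1987). We cannot simply quote this result. Well-founded semantics nests a greatest fixpoint inside a least one, and unrolling the two into a circuit costs a polynomial factor that would swallow our bounds.

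We will instead evaluate the fixpoints directly in a lattice of approximations of the kind used by these authors. The reason this works is that all chains in the lattice are short.

Call a set of vertices *small* if it has fewer than $k$ elements. Put
$$p=(k-1)^{-(k-1)},\qquad \rho=\lceil(4k/p)\ln v\rceil,\qquad \lambda=\sum_{j<k}j!\,(\rho-1)^j=O(\log^{k-1}v).$$
A *sunflower* is a collection of $\rho$ distinct sets whose pairwise intersections all equal the same set, called the *core*. Erdős and Rado (1960) proved that any family of more than $j!(\rho-1)^j$ sets of size $j$ contains a sunflower. Hence any family of more than $\lambda$ small sets contains a sunflower of sets of equal size. The core of such a sunflower is a proper subset of each member.

**Definition 5** *$\mathcal L$ is the set of all families $\mathcal A$ of small sets such that*

- *every small superset of a member of $\mathcal A$ is in $\mathcal A$, and*
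- *the core of every sunflower contained in $\mathcal A$ is in $\mathcal A$.*

Under inclusion, $\mathcal L$ is a lattice. The meet is intersection, and the join $\mathcal A\sqcup\mathcal B$ is the least element of $\mathcal L$ containing $\mathcal A\cup\mathcal B$. The bottom is the empty family, and the top contains all small sets. We represent the input $e_{xy}$ by the family of all small supersets of $\{x,y\}$, which belongs to $\mathcal L$.

We evaluate families on two kinds of test graph.

- For a $k$-set $K$, let $G_K$ have as its edges the pairs inside $K$. Put $K(\mathcal A)=1$ if some member of $\mathcal A$ is a subset of $K$, and $K(\mathcal A)=0$ otherwise.
- For a colouring $\chi$ of the vertices with $k-1$ colours, let $G_\chi$ join all differently coloured vertices. This graph has no $k$-clique. Put $\chi(\mathcal A)=1$ if $\chi$ is injective on some member of $\mathcal A$, and $\chi(\mathcal A)=0$ otherwise.

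Both evaluations are monotone in $\mathcal A$. They send bottom to $0$ and top to $1$. They send the family representing $e$ to $1$ exactly when $e$ is an edge of the test graph.

A meet is *faulty for $K$* if $K(\mathcal A\cap\mathcal B)<K(\mathcal A)\wedge K(\mathcal B)$. A join is *faulty for $\chi$* if $\chi(\mathcal A\sqcup\mathcal B)>\chi(\mathcal A)\vee\chi(\mathcal B)$.

**Proposition 5**

1. *Every element of $\mathcal L$ has at most $\lambda$ minimal members.*
2. *Every chain in $\mathcal L$ has at most $\lambda$ strict steps.*
3. *Every meet is faulty for at most $\lambda^2$ sets $K$.*
4. *Every join is faulty for a uniformly random $\chi$ with probability at most $v^{-3k}$.*

**Proof:** 1. Otherwise some minimal members of equal size form a sunflower. Its core is a smaller member, a contradiction.

2. Let $\mathcal A_0\subsetneq\dots\subsetneq\mathcal A_g$. By upward closure, each $\mathcal A_i$ with $i\ge1$ has a minimal member $M_i\notin\mathcal A_{i-1}$. These sets are distinct. If $g>\lambda$, some of them of equal size form a sunflower. Let $M_i$ be the member of this sunflower with the largest index. The whole sunflower lies in $\mathcal A_i$, and hence so does its core. This contradicts the minimality of $M_i$.

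3. If the meet is faulty for $K$, then $K$ contains minimal members $M$ of $\mathcal A$ and $M'$ of $\mathcal B$. If $M\cup M'$ were small, it would lie in $\mathcal A\cap\mathcal B$. So $K=M\cup M'$, and part 1 applies.

4. The join is obtained from $\mathcal A\cup\mathcal B$ in at most $v^k$ steps. Each step adds the missing core of a sunflower, together with the small supersets of that core. A step changes the value under $\chi$ only if $\chi$ is injective on the core and on none of the $\rho$ members of the sunflower.

Fix an injective colouring of the core. The members are disjoint outside the core, so they are coloured injectively independently of each other, each with probability at least $p$. The join is thus faulty with probability at most $v^k(1-p)^\rho\le v^{-3k}$. $\square$

**Proposition 6** *For fixed $k\ge3$, every ordinary program that detects $k$-cliques on $v$ vertices, with non-edges undefined as in $J_G$, has size $\Omega(v^k/\log^{3(k-1)}v)$.*

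**Proof:** *Step 1: from the program to equations.* Take a new atom $g$. Add to $Q$ the rule $g\leftarrow\mathit{goal}$ and, for every atom $a$ of $Q$, the rule $g\leftarrow a,\neg a$. The size grows by a constant factor, and now $g\in W(Q\cup J_G)$ iff $G$ has a $k$-clique.

For each literal $c$ of $Q$, introduce Boolean variables $t_c$ and $f_c$, meaning that $c$ is true or false, respectively. For an input atom $e$, put $f_e=0$, and let $t_e$ be $1$ iff $e$ is an edge. For every other literal put
$$t_c=\bigvee\Big(\bigwedge_i t_{a_i}\wedge\bigwedge_j f_{b_j}\Big),\qquad f_c=\bigwedge\Big(\bigvee_i f_{a_i}\vee\bigvee_j t_{b_j}\Big),$$
where the outer operations range over the rules with head $c$.

Let $X$ contain no atom $e'$ and no non-edge, and let $t$ describe $X$. Then $Cl((Q\cup J_G)_X)$ contains all inputs and all atoms $e'$. On the literals of $Q$, its complement is the greatest solution $F(t)$ of the $f$-equations. The next iterate in the construction of $W$ is the least solution of the $t$-equations with $f=F(t)$. It again contains no $e'$ and no non-edge. So $W(Q\cup J_G)$ is obtained by solving the two sets of equations alternately.

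Introduce further $t$-variables for the subexpressions of the $t$-equations, and further $f$-variables for those of the $f$-equations. This does not change the solutions on the old variables. We obtain a system
$$t=\alpha(t,f),\qquad f=\beta(t,f)$$
in which each right-hand side is a constant, an input, or a conjunction or disjunction of two variables. The number $\sigma$ of equations is linear in the size of $Q$. We may assume $\sigma\le v^k$, since otherwise there is nothing to prove.

The result of the alternation is the least $t$ satisfying
$$\alpha(t,F(t))\le t.\tag{1}$$
Indeed, the result satisfies (1) with equality, and any $t$ satisfying (1) bounds all iterates from above. The result is therefore also the limit of
$$t^0=\bot,\qquad t^{i+1}=\alpha(t^i,F(t^i)).\tag{2}$$

Now interpret the same system in $\mathcal L$, with meet for conjunction and join for disjunction. From here on, $\alpha,\beta,F,t^i$ refer to this interpretation, which does not depend on any graph. A subscript $G$ marks the Boolean interpretation for the graph $G$. By Proposition 5(2), the sequence (2) reaches its limit $t^*$ within $\sigma\lambda$ steps. Let $\mathcal O$ be the component of $t^*$ belonging to $g$. We apply $K$ and $\chi$ to vectors componentwise.

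*Step 2: $\emptyset\notin\mathcal O$.* Consider the joins performed when $\alpha$ and $\beta$ are evaluated at the points $(t^i,F(t^i))$. There are at most $\sigma(\sigma\lambda+1)<v^{3k}$ of them. By Proposition 5(4), there is a colouring $\chi$ for which none is faulty. Put $G=G_\chi$.

We show by induction that $\chi(t^i)\le t^i_G$. This is clear for $i=0$. If it holds for $i$, then
$$\chi(F(t^i))=\chi\big(\beta(t^i,F(t^i))\big)\le\beta_G\big(t^i_G,\chi(F(t^i))\big).$$
Since $F_G(t^i_G)$ is a greatest fixpoint, it follows that $\chi(F(t^i))\le F_G(t^i_G)$. Consequently
$$\chi(t^{i+1})\le\alpha_G\big(t^i_G,F_G(t^i_G)\big)=t^{i+1}_G.$$
As $G$ has no $k$-clique, we get $\chi(\mathcal O)=0$. Hence $\emptyset\notin\mathcal O$.

*Step 3: $K(\mathcal O)=1$ for all but $\sigma(2\lambda+1)\lambda^2$ sets $K$.* The sequence
$$f^0=\top,\qquad f^{j+1}=\beta(t^*,f^j)$$
descends to $F(t^*)$. Consider the meets performed in all the evaluations $\beta(t^*,f^j)$ and in the single evaluation $\alpha(t^*,F(t^*))$.

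The descent may be long. However, by Proposition 5(2), each variable changes its value at most $\lambda$ times along it. Each equation therefore contributes at most $2\lambda+1$ distinct meets. By Proposition 5(3), there are at most $\sigma(2\lambda+1)\lambda^2$ sets $K$ for which one of these meets is faulty.

Let $K$ be any other $k$-set. Put $G=G_K$ and $\tau=K(t^*)$. We show by induction that $K(f^j)\ge F_G(\tau)$. This is clear for $j=0$, and
$$K(f^{j+1})\ge\beta_G(\tau,K(f^j))\ge\beta_G(\tau,F_G(\tau))=F_G(\tau).$$
Thus $K(F(t^*))\ge F_G(\tau)$, and so
$$\tau=K\big(\alpha(t^*,F(t^*))\big)\ge\alpha_G(\tau,F_G(\tau)).$$
This is the Boolean inequality (1). Hence $\tau$ is at least the Boolean result for $G$. Since $G$ has a $k$-clique, $K(\mathcal O)=1$.

*Step 4: counting.* The family $\mathcal O$ has at most $\lambda$ minimal members, and by Step 2 they are nonempty. So at most $\lambda\binom{v-1}{k-1}$ sets $K$ satisfy $K(\mathcal O)=1$. With Step 3 this gives
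$$\binom vk\le\lambda\binom{v-1}{k-1}+\sigma(2\lambda+1)\lambda^2.$$
The first term on the right is $o(v^k)$. Therefore $\sigma=\Omega(v^k/\lambda^3)$. $\square$

Our main result now follows.

**Proposition 7** *With simulation as in Definition 2, where contexts may leave inputs undefined, the three exponents of Proposition 2 are optimal:*

1. *For every $\varepsilon>0$ there are prioritized programs of arbitrarily large explicit size $n$ for which every simulating ordinary program has size $\Omega(n^{3-\varepsilon})$.*
2. *There are static programs of arbitrarily large explicit size $n$ for which every simulating ordinary program has size $\Omega(n^2/\log^9n)$.*
3. *There are static programs of arbitrarily large full size $m$ for which every simulating ordinary program has size $\Omega(m^{4/3}/\log^9m)$.*

*The bounds hold even if agreement is required only for the atom $\mathit{goal}$ and the contexts $J_G$.*

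**Proof:** A program simulating $P_{3,w}$ detects $(3w-1)$-cliques. Since $n=\Theta(v^w)$, Proposition 6 shows that its size is $\Omega(n^{3-1/w}/\log^{9w-6}n)$. Choose $w\ge 2$ with $w>1/\varepsilon$.

A program simulating $P_2$ or $P_1$ detects $4$-cliques, so its size is $\Omega(v^4/\log^9v)$. Substitute $n=\Theta(v^2)$ for $P_2$ and $m=\Theta(v^3)$ for $P_1$. $\square$

We also obtain a gap between the two kinds of prioritized program. Even if the target language keeps preferences, it is costly to give up testing them.

**Proposition 8** *For every $\varepsilon>0$ there are prioritized programs of arbitrarily large explicit size $n$ such that every test-free program simulating them, in the sense of Definition 2, has explicit size $\Omega(n^{3/2-\varepsilon})$. In particular, this holds for simulation by static programs.*

**Proof:** Suppose a test-free program of explicit size $n'$ simulates $P_{3,w}$. We may assume that $\mathit{goal}$ occurs in it, adding $\mathit{goal}\leftarrow\mathit{goal}$ if necessary. Proposition 2 then gives an ordinary program of size $O(n'^2)$ that detects $(3w-1)$-cliques. Apply Proposition 6 with $w$ large. $\square$

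Undefined inputs are essential to these proofs. If contexts contain only facts, any Boolean circuit can be written as an ordinary program of linear size. Fast matrix multiplication (Nešetřil & Poljak, 1985) then gives smaller programs for $P_{3,w}$ when $w$ is large. Moreover, any superlinear lower bound in that setting would be a superlinear lower bound for unrestricted circuits.

## 6. Complexity

Brewka (1996) states a cubic time bound, counting all instances of the ordering schemata as part of the program. He leaves a more economical treatment of transitivity open. The reformulations above improve the bound and give such a treatment.

**Proposition 9** *$WFS^{pr}(P)$ can be computed in time $O(\min\{m^2,n^4\})$, where $m$ is the full size and $n$ the explicit size of $P$.*

**Proof:** Work with $R'=E\cup T'$, and let $z$ be its size. Then $z\le m$, $z=O(n^2)$ and $|N|^2\le z$. Start with $X=\emptyset$ and repeat the following step:

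> if $Cl(B(X))\not\subseteq X$, add $Cl(B(X))$ to $X$;
> otherwise, if $\Phi(X)\not\subseteq X$, add $\Phi(X)$ to $X$;
> otherwise stop.

Throughout, $X\subseteq W^{pr}(P)$. At the end $\Phi(X)\subseteq X$, so $X=W^{pr}(P)$, and a consistency check yields $WFS^{pr}(P)$.

There are at most $z+1$ steps. A closure takes time $O(z)$ (Dowling & Gallier, 1984), so the first test costs $O(z^2)$ in total.

The second test costs $O((|N|+1)z)$. Whenever it succeeds, there is a rule in $S(X)\setminus B(X)$. This rule is named, and by Proposition 1(a) it belongs to $B(X)$ from then on. Hence the second test is made at most $|N|+1$ times, and it also costs $O(z^2)$ in total. $\square$

The programs of Section 4 limit further improvement in terms of $n$. Unlike our size bounds, these limits are only reductions.

**Proposition 10** *Let $0<\varepsilon\le 1$, and let $n$ denote explicit size.*

1. *If $WFS^{pr}$ can be computed for static programs in time $O(n^{2-\varepsilon})$, then satisfiability of CNF formulas with $q$ variables can be decided in time $2^{(1-\varepsilon/2)q}$ times a polynomial in the length of the formula.*
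2. *If it can be computed for all programs in time $O(n^{3-\varepsilon})$, then for every $k=3w-1$ with $w\ge2$, $k$-cliques can be detected in time $O(v^{(1-\varepsilon/3)(k+1)})$.*

**Proof:** For part 1, split the variables into two halves, as in Williams (2005). The candidates are the assignments to the first half. The subroutine contains $\mathit{sat}(C)\leftarrow c_j$ whenever assignment $j$ satisfies clause $C$. For each assignment to the second half, it also contains a rule deriving $\mathit{goal}$ from the atoms $\mathit{sat}(C)$ for all clauses $C$ that this assignment does not satisfy.

By Proposition 3, $\mathit{goal}$ is concluded iff the formula is satisfiable. The explicit size is $O(2^{q/2})$ times the number of clauses.

For part 2, evaluate $P_{3,w}\cup J_G$, whose explicit size is $O(v^w)$. $\square$

The first conclusion would refute the strong exponential time hypothesis. For an algorithm that avoids fast matrix multiplication, the second would refute the combinatorial clique hypothesis (see Lincoln et al., 2018). We do not determine the optimal exponent for running time.

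## 7. Relation to Answer Sets

One may ask whether the size of the compilation is an accident of Definition 1, which a somewhat stronger semantics would avoid. This does not happen as long as Brewka's correctness criterion is kept.

A set $A$ is an *answer set* of $R$ if $A=Cn(R_A)$. A rule is *rebutted* in $A$ if $A$ contains its positive preconditions and defeats it. An answer set $A$ is *priority preserving* if every rebutted rule $r$ is defeated by $Cl(R_A\setminus Dom_{A,R_A}(r))$. Brewka (1996, Proposition 4) shows that $WFS^{pr}(P)$ is contained in every priority preserving answer set.

**Proposition 11** *Let $Sem$ assign to each prioritized program $P$ a set of literals that contains $WFS^{pr}(P)$ and is contained in every priority preserving answer set. Then the three lower bounds of Proposition 7 remain true when $Sem$ replaces $WFS^{pr}$ in Definition 2.*

**Proof:** It suffices to show that Proposition 3 holds for $Sem$. If a candidate succeeds, then $\mathit{goal}$ is in $WFS^{pr}$ and hence in $Sem$. If no candidate succeeds, put
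$$A=Cl(H_G)\cup\{\mathit{stop}\}\cup\{e'\mid e\text{ is a non-edge of }G\}.$$
The set $R_A$ consists of $H_G$, $\mathit{veto}$ and the rules $e'\leftarrow\mathit{not}\ e$. Its closure is the consistent set $A$. So $A$ is an answer set, and it does not contain $\mathit{goal}$.

The rebutted rules are the rules $e\leftarrow\mathit{not}\ e'$ and the rules $\mathit{try}_j$. The former are unnamed and dominate nothing. The latter do not dominate $\mathit{veto}$, because $\mathit{goal}\notin Cl(R_A+\mathit{try}_j)$. So every rebutted rule remains defeated when the rules it dominates are removed. Thus $A$ is priority preserving, and $Sem$ does not conclude $\mathit{goal}$. $\square$

## 8. Related Work and Conclusions

The closest work on the semantics itself is that of Schaub and Wang (2002). They define another preferred well-founded semantics and announce an alternating fixpoint characterization of Brewka's semantics for an externally given order. Proposition 1 is in the same spirit.

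Compilation has been studied for several other formalisms. Delgrande, Schaub and Tompits (2003) give polynomial translations of static and dynamic preferences under answer set semantics. Maier (2013) translates between defeasible logic and the unprioritized well-founded semantics. Grosof (1995) removes priorities from circumscription and suggests that they may save space, while noting that he has no lower bound. We know of no earlier superlinear lower bound for eliminating the preferences of Brewka's semantics.

Our proof borrows from circuit complexity in three ways.

1. The lattice, the two kinds of test graph, and parts 1, 3 and 4 of Proposition 5 are a version of the approximation method of Razborov (1985) and Alon and Boppana (1987).
2. Cavalar and Oliveira (2025), building on Karchmer (1993), obtain clique lower bounds for cyclic monotone circuits. These compute a single least fixpoint. Well-founded semantics also requires a nested greatest fixpoint, and Steps 2 and 3 of Proposition 6 handle it with only a polylogarithmic loss.
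3. The use of undefined inputs to carry monotone lower bounds over to a model with negation comes from the work of Ikenmeyer et al. (2019) on hazard-free circuits.

We have shown that, when inputs may be undefined, copying the program once per named rule is essentially the best general way to eliminate Brewka's preferences. In terms of explicit size, trying each rule separately raises the exponent from one to two. Testing transitively closed preferences during each trial raises it to three. This last step relies on transitivity being built into the language: if its instances are counted, the exponent is $4/3$ for static and dynamic preferences alike.

Two questions remain open. One is whether the exponent $3/2$ in Proposition 8 is optimal. The other is the exact running time in terms of explicit size, for which Section 6 leaves a gap.

## References

Alon, N., & Boppana, R. B. (1987). The monotone circuit complexity of Boolean functions. *Combinatorica, 7*, 1–22.

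Brewka, G. (1996). Well-founded semantics for extended logic programs with dynamic preferences. *Journal of Artificial Intelligence Research, 4*, 19–36.

Cavalar, B. P., & Oliveira, I. C. (2025). Boolean circuit complexity and two-dimensional cover problems. arXiv:2503.14117.

Delgrande, J. P., Schaub, T., & Tompits, H. (2003). A framework for compiling preferences in logic programs. *Theory and Practice of Logic Programming, 3*. arXiv:cs/0203005.

Dowling, W. F., & Gallier, J. H. (1984). Linear-time algorithms for testing the satisfiability of propositional Horn formulae. *Journal of Logic Programming, 1*, 267–284.

Erdős, P., & Rado, R. (1960). Intersection theorems for systems of sets. *Journal of the London Mathematical Society, 35*, 85–90.

Grosof, B. N. (1995). Transforming prioritized defaults and specificity into parallel defaults. In *Proc. UAI*. arXiv:1302.4951.

Ikenmeyer, C., Komarath, B., Lenzen, C., Lysikov, V., Mokhov, A., & Sreenivasaiah, K. (2019). On the complexity of hazard-free circuits. *Journal of the ACM, 66*(4).

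Karchmer, M. (1993). On proving lower bounds for circuit size. In *Proc. Structure in Complexity Theory*.

Lincoln, A., Vassilevska Williams, V., & Williams, R. (2018). Tight hardness for shortest cycles and paths in sparse graphs. In *Proc. SODA*. arXiv:1712.08147.

Maier, F. (2013). Interdefinability of defeasible logic and logic programming under the well-founded semantics. *Theory and Practice of Logic Programming, 13*. arXiv:1106.1957.

Nešetřil, J., & Poljak, S. (1985). On the complexity of the subgraph problem. *Commentationes Mathematicae Universitatis Carolinae, 26*, 415–419.

Razborov, A. A. (1985). Lower bounds on the monotone complexity of some Boolean functions. *Doklady Akademii Nauk SSSR, 281*, 798–801.

Schaub, T., & Wang, K. (2002). Preferred well-founded semantics for logic programming by alternating fixpoints: Preliminary report. arXiv:cs/0207060.

Williams, R. (2005). A new algorithm for optimal 2-constraint satisfaction and its implications. *Theoretical Computer Science, 348*, 357–365.
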